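# Sparse power laws for edge-exchangeable graphs with probability functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among edge-exchangeable graphs with an exchangeable vertex probability function, we characterize those whose number of distinct edges grows as a power $\gamma\in(1,2)$ of the number of vertices. Every such exponent occurs. It determines the growth exponent of the triangle count, forces the number of vertices to be subpolynomial in the sample size, and excludes power law degrees. If the number of two-edge paths also follows a power law, then $\gamma$ determines the exponent of every subgraph count. Under that same condition, the models with an exact asymptotic power law form an explicit three-parameter family, up to asymptotic equivalence.

## 1 Introduction

Citation, communication and affiliation networks are often observed to densify as they grow: the number of edges scales as a power of the number of vertices, with an exponent strictly between 1 and 2 [1]. Such a *sparse power law* is out of reach for vertex-exchangeable models, whose graphs are dense or empty [2]. It is therefore natural to ask which other models produce one, and what else those models must then predict.

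Edge-exchangeable models [3, 4] are natural candidates, since they can be sparse. Cai, Campbell, and Broderick [5] represented all of them by the graph paintbox (see also [6]). They singled out the graphs with an *exchangeable vertex probability function* (EVPF) as a class suited to inference, and related this class to graph frequency models. They closed by raising the problem of characterizing the edge-exchangeable graphs with sparse power laws, and of understanding power laws for triangles and degrees.

If repeated edges are counted with multiplicity, the first problem concerns only the number of vertices, and is essentially an occupancy problem [7]. Much less is known for distinct edges. Cai, Campbell, and Broderick [3] bounded their number from above for Poisson process weights with regularly varying tails. Janson [8] proved strong laws for the vertex and edge counts and analyzed dense, sparse and extremely sparse examples. Polynomially decaying weights, for instance, give power law degrees, but their edge exponent is 1. Eriksson [9] characterized eventual connectedness and essential completeness. We know of no earlier characterization of sparse power laws for distinct edges.

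In this paper, we give such a characterization for graphs with an EVPF, with no regularity assumption on the weights. Write $V_n$ and $E_n$ for the numbers of vertices and distinct edges after $n$ steps, and put $a=1-\log_2\gamma$.

- We give a necessary and sufficient condition for $E_n=V_n^{\gamma+o(1)}$ with $\gamma\in(1,2)$. Every such $\gamma$ occurs, and it forces $\log V_n=(\log n)^{a+o(1)}$ (Theorem 3.1).
- Every such model has $E_n^{3/2-o(1)}$ triangles, and its degree tail is heavier than any power law (Theorem 4.1).
- If the number of two-edge paths also has a power law, then so does every subgraph count, with an exponent depending only on $\gamma$ (Theorem 4.2).
- If moreover $E_n\sim cV_n^\gamma$, then the counting function of the weights is determined asymptotically up to one scale parameter. The triangle count then has an explicit leading constant, and the rescaled log-degrees have a Weibull limit (Theorems 5.1 and 5.2).

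This rigidity separates EVPF models from models built on exchangeable random measures, where sparse power laws and power law degrees occur together [10, 11].

The proofs treat the power law as a convolution equation for the weights. We use Hyers' limiting argument for approximate functional equations [12], and Legendre transforms as in exponential Tauberian theory [13]. Related stability results are known for sup-convolution on bounded domains [14] and for Young's inequality [15], though we do not use them. Sections 2–5 state the results, and the appendices contain the proofs.

## 2 Edge exchangeability and power laws

We first recall the setting of [5]. An edge-exchangeable sequence $(G_n)_n$ gains one edge at each step. Given its graph paintbox, the edges are i.i.d. Each joins regular vertices $i\ne j$ with some probability $\mu_{ij}$, or else involves a dust vertex, which never appears again.

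The sequence has an EVPF if $\Pr(G_n)=\kappa(G_n)\,p(n,\bar G_n)$. Here $G_n$ is viewed as a multiset of vertices, each represented by its set of edge labels, $\kappa(G_n)$ is the number of distinct orderings of this multiset, and $\bar G_n$ is the multiset of degrees. A *frequency model* has no dust and has $\mu_{ij}\propto w_iw_j$ for summable weights $(w_i)_i$. Every frequency model has an EVPF [5].

From now on, all counts and degrees refer to the *binary graph* obtained by merging repeated edges. We write $V_n$, $E_n$, $W_n$ and $T_n$ for its numbers of vertices, edges, wedges (two-edge paths) and triangles. We write $P_n(d)$ for the fraction of its vertices with degree at least $d$.

**Definition 2.1.** A count $X_n$ *has exponent* $\beta$ if, almost surely, $V_n\to\infty$ and $\log X_n/\log V_n\to\beta$. The graph sequence has a *sparse power law* if $E_n$ has an exponent $\gamma\in(1,2)$.

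The class of graphs with an EVPF also contains degenerate members, such as stars. The following variant of [5, Theorem 4.2] shows that they play no role here.

**Proposition 2.2.** *If an edge-exchangeable graph has an EVPF, then almost surely either its paintbox is a frequency model with infinitely many positive weights, or $E_n=O(V_n)$.*

We therefore fix infinitely many positive weights, normalized so that $\sum_iw_i=1$. For random weights, every result below applies conditionally on the weights. We define the *level* of vertex $i$ and the *weight counting function* by
$$y_i=\log(1/w_i),\qquad N(x)=\#\{i:y_i\le x\}.$$
Throughout, $\gamma\in(1,2)$ and $a=1-\log_2\gamma\in(0,1)$, so that $2^a=2/\gamma$.

## 3 Sparse power laws

We now present the characterization. Roughly, after $n=e^x$ steps we have seen the vertices with $y_i\le x$ and the edges with $y_i+y_j\le x$. If $\log N$ is concave, the edge count is about $N(x/2)^2$, so a power law requires $2\log N(x/2)\approx\gamma\log N(x)$. The next theorem shows that concavity is itself forced by the power law.

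**Theorem 3.1.** *Consider a frequency model, and let $\gamma\in(1,2)$.*

*(i) $E_n$ has exponent $\gamma$ iff $\log N(x)\sim\psi(x)$ for a concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(2x)/\psi(x)\to2/\gamma$. In that case, almost surely,*
$$\log V_n\sim\psi(\log n)=(\log n)^{a+o(1)}.$$

*(ii) $\log(E_n/V_n^\gamma)=O(\log\log V_n)$ almost surely iff $\log N(x)=\varphi(x)+O(\log x)$ for a positive concave function $\varphi$ on $(0,\infty)$ with $\varphi(2x)=(2/\gamma)\varphi(x)$.*

For example, $w_i\propto\exp(-(\log i)^{1/a})$ gives exponent $\gamma$, so $w_i\propto i^{-\log i}$ gives exponent $\sqrt2$. There are also oscillating solutions, such as $\varphi(x)=x^a(1+\varepsilon\sin(2\pi\log_2x))$ for small $\varepsilon$. Neither Dirichlet process weights, where $N$ grows linearly, nor Pitman–Yor weights with positive discount, where $\log N$ grows linearly, give a sparse power law.

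In particular, a sparse power law requires $E_n=n^{o(1)}$, so almost every observed edge is a repeat. This restriction holds beyond the EVPF class.

**Proposition 3.2.** *Consider a paintbox with no dust and infinitely many vertices, and suppose $\mu_{ij}\le C\mu_i\mu_j$, where $\mu_i=\sum_j\mu_{ij}$. If $\liminf\log E_n/\log V_n\ge\gamma$ almost surely, then $\log V_n\le(\log n)^{a+o(1)}$ almost surely.*

The hypothesis holds, for instance, when the edge distribution is a finite mixture of frequency models. Adding finitely many communities in this way does not remove the restriction.

## 4 Triangles, degrees, and other subgraphs

In this section, we describe what a sparse power law implies for other statistics. Any graph with $E$ edges has $O(E^{3/2})$ triangles, and we find that this exponent is always attained.

**Theorem 4.1.** *Suppose a frequency model has a sparse power law with exponent $\gamma$. Then the following hold almost surely.*

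*(i) $T_n$ has exponent $3\gamma/2$, and there is a clique on $E_n^{1/2-o(1)}$ vertices.*

*(ii) For each $\delta\in(0,\gamma^2/4)$, eventually $P_n(V_n^\delta)\ge V_n^{-5\delta^{1/a}}$. Hence there are no constants $C,\eta,\delta_0>0$ such that $P_n(d)\le Cd^{-\eta}$ on $1\le d\le V_n^{\delta_0}$ for infinitely many $n$.*

Other subgraph counts need not have exponents, because of the oscillating solutions. However, a single further count controls all of them.

**Theorem 4.2.** *Suppose a frequency model has a sparse power law with exponent $\gamma$. The following are equivalent.*

*(a) $W_n$ has an exponent.*

*(b) $\log N$ is regularly varying with index $a$.*

*(c) For every fixed graph $H$ without isolated vertices, the number of copies of $H$ (not necessarily induced) has exponent*
$$\beta_\gamma(H)=\max\Big\{\sum_{u\in V(H)}z_u^a\ :\ z_u\ge0,\ \ z_u+z_v\le1\text{ for every edge }uv\Big\}.$$

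By Theorem 4.1, condition (a) says exactly that the global clustering coefficient $3T_n/W_n$ has an exponent. With $p=1/\log_2\gamma$, Hölder's inequality gives
$$\beta_\gamma(K_{k,l})=(k^p+l^p)^{1/p}.$$
The only possible clustering exponent is therefore $3\gamma/2-(1+2^p)^{1/p}$.

## 5 Exact power laws

We next consider the strongest form of the power law, $E_n\sim cV_n^\gamma$. Given $c,\lambda>0$, define
$$U_0(x)=A\,(\lambda x^a)^{-b}\exp(\lambda x^a),\qquad b=\frac1{2(2-\gamma)},$$
where $A>0$ is determined by
$$2c=\sqrt{\frac{\pi a}{1-a}}\;\Big(\frac2\gamma\Big)^{\gamma b}A^{2-\gamma}.$$

**Theorem 5.1.** *Let $\gamma\in(1,2)$ and $c>0$. For a frequency model, the following are equivalent.*

*(a) $E_n\sim cV_n^\gamma$ almost surely, and $W_n$ has an exponent.*

*(b) $N(x)\sim U_0(x)$ for some $\lambda>0$.*

Every triple $(\gamma,c,\lambda)$ occurs. We may take $w_i\propto\exp(-U_0^{-1}(i))$ for large $i$. Alternatively, we may draw the weights from a Poisson process on $(0,1)$ whose rate measure gives $[e^{-x},1)$ mass asymptotic to $U_0(x)$. Normalizing the weights only shifts $x$ by a constant, which does not affect (b).

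The scale parameter $\lambda$ governs the speed of growth, but it drops out of the triangle and degree asymptotics.

**Theorem 5.2.** *Under the equivalent conditions of Theorem 5.1, almost surely $V_n\sim U_0(\log n)$,*
$$T_n\sim\frac23\Big(\frac{8(1-a)}{\pi a}\Big)^{3/4}\frac{E_n^{3/2}}{(\log E_n)^{3/4}},$$
*and for every $u>0$,*
$$P_n\big(\exp\{u(\log V_n)^{1-a}\}\big)\to\exp(-a\,u^{1/a}).$$

For example, when $\gamma=\sqrt2$, the log-degree of a uniformly chosen vertex, divided by $\sqrt{\log V_n}$, has limiting tail $e^{-u^2/2}$.

## 6 Conclusions and future directions

We have characterized sparse power laws for the binary graphs of edge-exchangeable models with an EVPF, and found that they strongly constrain the sample size, the triangles and the degrees. An edge-exchangeable model that combines a sparse power law with power law degrees must therefore give up the EVPF.

Two questions remain open. Without the condition on wedges, Theorem 3.1(ii) describes the counting function of an exact power law only up to a power of $x$, and we do not determine which oscillating profiles admit $E_n\sim cV_n^\gamma$. For paintboxes without an EVPF, we have only the necessary condition in Proposition 3.2.

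## A Preliminaries

Below, $C$ and $c_0$ denote positive constants that may depend on the model and change from line to line.

**Proof of Proposition 2.2.** Consider the two graphs
$$\{\{1,2\},\{1,2\},\{3,4\},\{3,4\}\}\quad\text{and}\quad\{\{1,2\},\{2,3\},\{3,4\},\{1,4\}\}.$$
They have the same degrees, and $\kappa=6$ and $24$ respectively. Their probabilities are $\frac14\mathbb E\sum\mu_{ij}^2\mu_{kl}^2$ and $\mathbb E\sum\mu_{ij}\mu_{jk}\mu_{kl}\mu_{li}$, with sums over distinct $i,j,k,l$. The EVPF makes the two expected sums equal, so $\mathbb E\sum(\mu_{ij}\mu_{kl}-\mu_{jk}\mu_{li})^2=0$. Thus, almost surely,
$$\mu_{ij}\mu_{kl}=\mu_{jk}\mu_{li}\quad\text{for all distinct }i,j,k,l.\tag{1}$$

If dust has positive probability, then $V_n$ grows linearly and $E_n=O(V_n)$. Otherwise, the same bound holds if the support of $\mu$ is finite, or if it has no two disjoint edges and so is a star or a triangle.

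In the remaining case, (1) shows that any two disjoint support edges span a clique. Fix one such clique $Q$. A support edge $ij$ with $i\notin Q$ is disjoint from every edge of $Q\setminus\{j\}$, so $i$ is adjacent to all of $Q$. Two such vertices then lie on disjoint edges, so they are adjacent. The support is therefore complete. By (1), $w_i=(\mu_{ij}\mu_{ik}/\mu_{jk})^{1/2}$ does not depend on $j,k$, and $\mu_{ij}=w_iw_j$. The weights are summable because $\sum_j\mu_{ij}\le1$. ∎

We use the Poisson version of the model [8]. Each pair receives edges at rate $w_iw_j$, independently of the other pairs, and $\Gamma_x$ denotes the binary graph at time $e^x$. As $x$ increases, $\Gamma_x$ runs through the binary graphs of $G_1,G_2,\dots$, and the $n$th edge arrives at $x=\log n+O(1)$ almost surely. Limit relations between graph statistics are thus the same for $(G_n)$ and $(\Gamma_x)$.

Put $g(z)=1-\exp(-e^z)$ and
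$$U(x)=\sum_ig(x-y_i),\qquad L(x)=\sum_{i,j}g(x-y_i-y_j)=\int U(x-y)\,dN(y).$$
We have $c_0\min(1,e^z)\le g(z)\le\min(1,e^z)$, and $g(z+d)\le e^dg(z)$ for $d\ge0$. It follows that $U(x)\le e^x$, that $N\le CU$, and that
$$L(x+x')\ge c_0U(x)U(x'),\qquad\sum_{y_i>x}U(x-y_i)\le CU(x).\tag{2}$$

If $N\le e^\chi$ for a nondecreasing concave $\chi(x)=o(x)$, then for large $x$ and all $d\ge0$,
$$g(d)N(x-d)\le U(x)\le N(x+d)+2e^{\chi(x)-d/2}.\tag{3}$$
Indeed, the levels above $x+d$ contribute at most $\int_{x+d}^\infty N(y)e^{x-y}dy$, and $\chi$ eventually has slope at most $1/2$.

The following strong law is due to Janson [8]. We include the short proof.

**Lemma A.1.** *Almost surely, $\Gamma_x$ has $(1+o(1))U(x)$ vertices and $(\frac12+o(1))L(x)$ edges.*

*Proof.* The edge indicators are independent. The covariance of the indicators of vertices $i\neq j$ equals the probability that $ij$ is an isolated edge, and these probabilities sum over $j$ to at most the probability that $i$ is present. Both counts therefore have variance at most twice their mean. Apply Chebyshev's inequality and Borel–Cantelli at the times when the mean equals $k^2$, and interpolate by monotonicity. This shows that each count is asymptotic to its mean, for any summable edge rates with infinite support.

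The mean vertex count is $\sum_ig(x-y_i+\log(1-w_i))$, which is asymptotic to $U(x)$ because $w_i\to0$. Twice the mean edge count is $L(x)-\sum_ig(x-2y_i)$. The last sum is at most $CU(x/2)\le CL(x)^{1/2}$, by (2). ∎

For $x\ge0$ let $F(x)=\log(U(x)/U(0))$. This function is continuous, increasing and unbounded, with $0\le F(x)\le x$. For a continuous function $f$ on $[0,\infty)$, define the sup-convolution
$$Sf(x)=\max_{0\le y\le x}\{f(y)+f(x-y)\}.$$

**Lemma A.2.** $\log L(x)=SF(x)+O(\log(2+F(x)))$.

*Proof.* The lower bound follows from (2). For the upper bound, the levels above $x$ contribute at most $CU(x)\le Ce^{SF(x)}$ to $L(x)=\sum_iU(x-y_i)$. Group the other levels by the integer part of $F(x-y_i)$. There are at most $1+F(x)$ groups. If $y$ is the largest level in a group, the group has at most $N(y)\le Ce^{F(y)}$ members, and each contributes at most $Ce^{F(x-y)}$. So each group contributes at most $Ce^{SF(x)}$. ∎

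## B Proofs for Section 3

We write $\hat f$ for the least concave majorant of $f$ on $[0,\infty)$.

**Lemma B.1.** *Let $f$ be continuous on $[0,\infty)$ with $f(x)\le C(1+x)$. Suppose $|Sf-\gamma f|\le r$, where $r$ is concave and nondecreasing. Then*
$$|2\hat f(x)-\gamma\hat f(2x)|\le r(2x),\qquad0\le\hat f-f\le\frac{2r}{\gamma-1}.\tag{4}$$
*If also $R(x)=\sum_{k\ge0}2^{-ak}r(2^kx)$ is finite, then there is a concave $\varphi$ with $\varphi(2x)=2^a\varphi(x)$ and $|f-\varphi|\le C_\gamma R$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Since $2f(x)\le Sf(2x)\le2\hat f(x)$, we have $\widehat{Sf}(2x)=2\hat f(x)$. Since $r$ is concave, $|\widehat{Sf}-\gamma\hat f|\le r$. This gives the first inequality.

The gap $D=\hat f-f$ is continuous and vanishes at $0$, and $\hat f$ is affine on every interval where $D>0$. Given $x$, let $x_1$ be a zero of $D$ nearest to $x$, and let $z=2x-x_1$. Both $x_1$ and $z$ lie in $[0,2x]$, and $\hat f$ is affine between them. Hence
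$$Sf(2x)\ge f(x_1)+f(z)=2\hat f(x)-D(z).$$
With the hypothesis and the first inequality, this gives
$$\gamma D(2x)\le D(z)+2r(2x).$$
Maximizing over $2x\le X$ yields $(\gamma-1)\max_{[0,X]}D\le2r(X)$, which is the second inequality.

Finally, the first inequality reads $|\hat f(x)-2^{-a}\hat f(2x)|\le r(2x)/2$. By telescoping, $\varphi(x)=\lim_k2^{-ak}\hat f(2^kx)$ exists and has the stated properties. ∎

**Proof of Theorem 3.1.** Any $\psi$ as in (i) is nondecreasing, satisfies $\psi(x)=x^{a+o(1)}$, and has $\psi(x+o(x))\sim\psi(x)$.

We first check that $\log N$ may be replaced by $F$ in both conditions. If either function is asymptotic to $\psi$, apply (3) with $\chi=2\psi+C$ and $d=2\chi(x)=o(x)$. This gives $c_0N(x)\le U(x)\le N(x+d)+2$, so both are asymptotic to $\psi$.

If either function is $\varphi+O(\log x)$, take $\chi=\varphi+C\log(2+x)$. Then $d=0$ in (3) transfers the estimate from $\log N$ to $F$. In the other direction, take $d$ to be a large multiple of $\log x$. This gives $N(x+d)\ge U(x)/2$, while $\varphi(x+d)-\varphi(x)=o(1)$.

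(i) By Lemmas A.1 and A.2, $E_n$ has exponent $\gamma$ iff $SF\sim\gamma F$. If $F\sim\psi$, then concavity gives
$$SF(x)=2\psi(x/2)+o(\psi(x))\sim\gamma\psi(x).$$
Conversely, if $SF\sim\gamma F$, then Lemma B.1 applies with $r=\varepsilon\hat F+C_\varepsilon$ for every $\varepsilon>0$. By (4), $F\sim\hat F$ and $\hat F(2x)/\hat F(x)\to2/\gamma$, so we may take $\psi=\hat F$. The formula for $V_n$ follows from Lemma A.1.

(ii) By the same lemmas, the stated bound holds iff $SF-\gamma F=O(\log(2+F))$. If $F=\varphi+O(\log x)$, this follows from $S\varphi=\gamma\varphi$ and $\log F\asymp\log x$. Conversely, apply Lemma B.1 with $r=C\log(2+x)$ to get $F=\varphi+O(\log x)$. The function $\varphi$ is positive because $F(x)=x^{a+o(1)}$ by (i). ∎

**Proof of Proposition 3.2.** Use the Poisson version with rates $\mu_{ij}$, and define $U,L,F$ from the weights $w_i=\mu_i/2$. At time $e^x$ the mean vertex count is at least $U(x)$, and the mean edge count is at most $CL(x)$. By the strong law and Lemma A.2, $SF\ge\gamma'F-C$ for each $\gamma'\in(1,\gamma)$. Taking concave majorants gives $\gamma'\hat F(2x)\le2\hat F(x)+C$. Iterating and letting $\gamma'\uparrow\gamma$ gives $F(x)\le x^{a+o(1)}$. The mean vertex count is at most $2U(x)$, so the claim follows. ∎

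## C Proofs for Section 4

Assume a sparse power law and take $\psi=\hat F$. This function is continuous and concave with $\psi(0)=0$, and hence subadditive. Let $\Theta_x$ be the threshold graph whose edges are the pairs $i\ne j$ with $y_i+y_j\le x$. For a graph $H$ without isolated vertices, put
$$\Psi_H(x)=\max\Big\{\sum_u\psi(z_u):z_u\ge0,\ z_u+z_v\le x\text{ for every edge }uv\Big\}.$$

**Lemma C.1.** *Almost surely, for every $\varepsilon>0$ and all large $x$,*
$$\Theta_{(1-\varepsilon)x}\subseteq\Gamma_x\subseteq\Theta_{(1+\varepsilon)x}.$$
*Moreover, $\Gamma_x$ contains $\exp\{\Psi_H(x)+o(\psi(x))\}$ copies of $H$.*

*Proof.* The pair $ij$ appears at $x=y_i+y_j+\log\xi_{ij}$, where $\xi_{ij}$ is standard exponential. We have
$$\Pr\big(|\log\xi_{ij}|>\varepsilon(y_i+y_j)\big)\le2(w_iw_j)^\varepsilon.$$
This is summable over pairs because $N(x)=e^{o(x)}$. Borel–Cantelli gives the inclusions, since the finitely many exceptional pairs eventually belong to all three graphs.

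The function $\Psi_H$ is nonnegative, concave and $O(\psi)$, so it now suffices to count copies in $\Theta_x$. For the upper bound, round the levels in a copy down to multiples $z_u$ of $\varepsilon x$. There are $O_\varepsilon(1)$ resulting vectors, all feasible, and each accounts for at most $\prod_uN(z_u+\varepsilon x)$ copies. Now use $\psi(z+\varepsilon x)\le\psi(z)+\psi(\varepsilon x)$ and $\psi(2^{-k}x)/\psi(x)\to2^{-ak}$.

For the lower bound, take an optimal vector $z$. Any distinct vertices with respective levels at most $(1-2\varepsilon)z_u+\varepsilon x$ form a copy. The number of choices for $u$ tends to infinity and is at least $\exp\{(1-2\varepsilon-o(1))\psi(z_u)\}$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 4.1.** (i) For a triangle, the constraints give $z_1+z_2+z_3\le3x/2$. By concavity, $\Psi_H(x)=3\psi(x/2)\sim\frac{3\gamma}2\psi(x)$. For every $\varepsilon>0$, the vertices of level at most $(1-\varepsilon)x/2$ eventually form a clique, which gives the second claim.

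(ii) Choose $k\ge2$ with $2^{-a(k+1)}\le\delta<2^{-ak}$, and let $V$ be the number of vertices of $\Gamma_x$. Eventually, every vertex of level at most $(1-2^{1-k})x$ is adjacent to all other vertices of level at most $2^{-k}x$. Its degree is then at least $V^{2^{-ak}-o(1)}\ge V^\delta$. By concavity there are at least $V^{1-2^{1-k}-o(1)}$ such vertices, and $2^{1-k}\le4\delta^{1/a}$. For the last assertion, choose $\delta$ so small that $\delta<\delta_0$ and $5\delta^{1/a}<\eta\delta$. ∎

**Proof of Theorem 4.2.** Under (b), $\psi(xu)/\psi(x)\to u^a$ uniformly on $[0,1]$, so Lemma C.1 gives (c). Clearly (c) implies (a).

Assume (a), with exponent $\beta$. By Lemma C.1,
$$\max_{0\le y\le x}\{\psi(y)+2\psi(x-y)\}\sim\beta\psi(x).$$
The functions $u\mapsto\psi(xu)/\psi(x)$ are concave, nondecreasing and at most $\max(1,u)$. Every sequence $x\to\infty$ thus has a subsequence along which they converge on $(0,\infty)$ to a concave $\varphi$, with $\varphi(1)=1$ and $\varphi(2u)=2^a\varphi(u)$. Since $\varphi(0+)=0$, the convergence is locally uniform on $[0,\infty)$. Hence
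$$\max_{0\le y\le u}\{\varphi(y)+2\varphi(u-y)\}=\beta\varphi(u).$$
It suffices to show that $\varphi(u)=u^a$.

For $z>0$ let $\Lambda(z)=\sup_{u\ge0}\{z\varphi(u)-u\}$. This is positive, finite and continuous, because $\varphi(u)\asymp u^a$. The two equations for $\varphi$ become
$$\Lambda(\gamma z)=2\Lambda(z),\qquad\Lambda(\beta z)=\Lambda(z)+\Lambda(2z).$$
With $p=1/\log_2\gamma$, the first says that $\Lambda(z)=z^pQ(\log z)$, where $Q$ has period $\log\gamma$. By the second, if $Q$ has a nonzero Fourier coefficient at frequency $\xi=2\pi m/\log\gamma$, then
$$\beta^{p+i\xi}=1+2^{p+i\xi}.$$
Since $Q>0$, the case $m=0$ applies and gives $\beta^p=1+2^p$.

Suppose some $m\ne0$ also occurs. Equality in the triangle inequality forces $2^{i\xi}=\beta^{i\xi}=1$. So $k=|m|p$ and $l=|m|p\log_2\beta$ are positive integers, and $\zeta=2^{1/|m|}$ satisfies $\zeta^l-\zeta^k=1$. Then $1/\zeta\in\mathbb Z[\zeta]$, which makes $1/2$ an algebraic integer. This is a contradiction.

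Thus $Q$ is constant. By Legendre duality, $\varphi(u)=\inf_{z>0}(\Lambda(z)+u)/z$ is a multiple of $u^{1-1/p}=u^a$. The multiple is 1 because $\varphi(1)=1$. ∎

## D Proofs for Section 5

Put
$$\varphi(x)=\lambda x^a,\qquad s(x)=\varphi'(x),\qquad\sigma(x)=|\varphi''(x)|^{-1/2}.$$
We omit the argument of $s$ and $\sigma$ when it is $x$. We have $1/s\asymp x^{1-a}$, $\sigma\propto x^{1-a/2}$ and $s\sigma=(a\varphi(x)/(1-a))^{1/2}$. The constants $A$ and $b$ were chosen so that
$$\sqrt\pi\,s\sigma\,U_0(x)^2=2c\,U_0(2x)^\gamma.\tag{5}$$
Uniformly for $|z|\le2\log x$, Taylor's theorem gives
$$\varphi(x+\sigma z)+\varphi(x-\sigma z)=2\varphi(x)-z^2+o(1),\qquad U_0(x+\sigma z)U_0(x-\sigma z)\sim U_0(x)^2e^{-z^2}.\tag{6}$$
On the same range, $s$ and $\sigma$ change by factors $1+o(1)$. Since $|\varphi''|$ is decreasing, we also have
$$\varphi(y)+\varphi(2x-y)\le2\varphi(x)-c_0(y-x)^2/\sigma^2\qquad(0\le y\le2x).\tag{7}$$

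Let $h(x)=\log(U(x)/U_0(x))$ for $x\ge1$, and $h(x)=h(1)$ for $x<1$. Define the window $I_x=[x-\sigma\log x,\,x+\sigma\log x]$ and the probability measure
$$\nu_x(dy)=U(2x-y)\,dN(y)/L(2x).$$
We need two lemmas. The first turns $L$ into a Gaussian integral.

**Lemma D.1.** *Suppose $h(x)=O(\log x)$. Then $\nu_x(I_x)\to1$. If also $h(x+d)-h(x)\to0$ uniformly for $|d|\le1/s$, then $N\sim U$ and*
$$L(2x)\sim2c\,U_0(2x)^\gamma\cdot\frac1{\sqrt\pi}\int_{|z|\le\log x}e^{h(x+\sigma z)+h(x-\sigma z)-z^2}dz.\tag{8}$$

*Proof.* Cut $[0,2x]\setminus I_x$ into intervals of length at most 1. By $N\le CU$ and (7), they contribute at most $x^Ce^{2\varphi(x)-c_0\log^2x}$ to $L(2x)$. By (2), the levels above $2x$ contribute at most $x^Ce^{2^a\varphi(x)}$, while $L(2x)\ge x^{-C}e^{2\varphi(x)}$. So $\nu_x(I_x)\to1$.

The second hypothesis gives $U(x+u/s)/U(x)\to e^u$ uniformly for $|u|\le1$. Apply (3) at the points $x\pm d$, with $\chi=\varphi+C\log(2+x)$ and $d$ a large multiple of $\log x$. Since $d=o(1/s)$, we obtain $N\sim U$.

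Consequently, for fixed small $\varepsilon$, a block $(y,y+\varepsilon/s]$ with $y\in I_x$ contains $(e^\varepsilon-1+o(1))U(y)$ levels, uniformly in $y$. Summing over blocks and letting $\varepsilon\to0$ gives
$$L(2x)\sim s\int_{I_x}U(y)U(2x-y)\,dy.$$
Now (5) and (6) give (8). ∎

The second lemma says that the limiting equation has only the trivial solution.

**Lemma D.2.** *Let $\rho=\sqrt{2/\gamma}$. Suppose the functions $h_k:\mathbb R\to\mathbb R$, $k\in\mathbb Z$, are uniformly bounded, uniformly Hölder continuous, and satisfy*
$$e^{\gamma h_{k+1}(\rho u)}=J_k(u):=\frac1{\sqrt\pi}\int e^{h_k(u+z)+h_k(u-z)-z^2}dz.\tag{9}$$
*Then every $h_k$ is zero.*

*Proof.* We first improve the regularity. Suppose the $h_k$ are uniformly $\alpha$-Hölder with $\alpha\le1$. Fix $k$, $u$ and $|d|\le1$, and put
$$G(y)=e^{h_k(u+y)-y^2/2},\qquad G_d(y)=G(y+d)-G(y-d).$$
Then $(G*G)(2d)=\sqrt\pi e^{-d^2}J_k(u+d)$, and
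$$|(G*G)(2d)-2(G*G)(0)+(G*G)(-2d)|=|(G_d*G_d)(0)|\le\|G_d\|_2^2\le C|d|^{2\alpha}.$$
So the second differences of $J_k$ are $O(|d|^{2\alpha})$, uniformly in $k$ and $u$.

A bounded continuous function with this property is $2\alpha$-Hölder if $2\alpha<1$, and Lipschitz if $2\alpha>1$. This follows by summing the identity $2\Delta_d=\Delta_{2d}-\Delta_d^2$ over dyadic scales, where $\Delta_d$ is the forward difference. If $\alpha=1$, the function has a bounded weak second derivative.

Since the $J_k$ are uniformly bounded away from zero, (9) passes these bounds to $h_{k+1}$, for all $k\in\mathbb Z$ at once. Starting from an irrational $\alpha$, finitely many rounds show that $h_k'$ and $h_k''$ are uniformly bounded.

Now differentiate the logarithm of (9) twice, using $\gamma\rho^2=2$. Let $Z$ have density proportional to the integrand in (9). This density is symmetric and at least $c_0e^{-z^2}$. For almost every $u$,
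$$2h_{k+1}''(\rho u)=2\,\mathbb E\,h_k''(u+Z)+\operatorname{Var}\big(h_k'(u+Z)+h_k'(u-Z)\big)\ge2\,\mathbb E\,h_k''(u+Z).$$
Let $-\omega=\inf_k\operatorname{ess\,inf}h_k''$, and suppose $\omega>0$. Since the first derivatives are uniformly bounded, there is an $R$ with
$$\int_{-R}^R\big(h_k''(u+z)+\omega\big)\,dz\ge1\quad\text{for all }k,u.$$
As $h_k''+\omega\ge0$, it follows that $h_{k+1}''+\omega\ge c_0e^{-R^2}$ for all $k$. This contradicts the definition of $\omega$.

So every $h_k$ is convex and bounded, hence constant. Then (9) gives $h_{k+1}=(2/\gamma)h_k$, and uniform boundedness forces $h_k=0$. ∎

**Proof of Theorem 5.1.** Assume (b). Then (3), with $d$ a large multiple of $\log x$, gives $U\sim U_0$. So $h\to0$, and (8) gives $L\sim2cU^\gamma$. Lemma A.1 and Theorem 4.2 give (a).

Now assume (a), so that $L\sim2cU^\gamma$. By the proof of Theorem 3.1(ii), $F=\varphi+O(\log x)$ for a positive function with $\varphi(2x)=2^a\varphi(x)$. By Theorem 4.2,
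$$\varphi(u)/\varphi(1)=\varphi(2^ku)/\varphi(2^k)\to u^a.$$
Hence $\varphi(x)=\lambda x^a$ for some $\lambda>0$, and with this $\lambda$ we have $h=O(\log x)$. Put
$$B(x)=2+\sup_{y\le2x}|h(y)|=O(\log x).$$
We show in three steps that $N\sim U$ and $h\to0$.

*Step 1: a modulus of continuity.* Let $\theta=\log_9\gamma<1/2$. We claim that, uniformly for $|d|\le\sigma$,
$$|h(x+d)-h(x)|\le CB(2x)(|d|/\sigma)^\theta+o(1).\tag{10}$$

Cut $I_x$ into blocks of length $1/s$. By $N\le CU$ and (6), the block at $x+\sigma z$ contributes at most $Ce^{2B(x)-z^2}U_0(x)^2$ to $L(2x)$. By the hypothesis and (5), $L(2x)\ge c_0e^{-2B(x)}s\sigma U_0(x)^2$. There are $s\sigma$ blocks per unit of $z$, so
$$\nu_x\{y\in I_x:|y-x|>t\sigma\}\le Ce^{4B(x)-t^2}.$$
Let $Y=2x-y$, where $y$ has law $\nu_x(\cdot\mid I_x)$. Then $Y\in I_x$ and $\mathbb E|Y-x|\le CB(x)\sigma$.

For $|d|\le\sigma$, of either sign, we have $L(2x+d)/L(2x)\ge\nu_x(I_x)\,\mathbb E[U(Y+d)/U(Y)]$. Lemma D.1, Jensen's inequality and the hypothesis give
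$$\gamma\log\frac{U(2x+d)}{U(2x)}\ge\mathbb E\log\frac{U(Y+d)}{U(Y)}-o(1).$$
With $U_0$ in place of $U$, each side equals $d\,s(x)+O(B(x)|d|/\sigma)+o(1)$. This follows from Taylor's theorem and the identity $\gamma s(2x)=s(x)$. Subtracting,
$$\gamma\big(h(2x+d)-h(2x)\big)\ge\inf_{y\in I_x}\big(h(y+d)-h(y)\big)-CB(x)\frac{|d|}{\sigma(x)}-o(1),\tag{11}$$
uniformly in $d$.

Let $t=\max(|d|,1)/\sigma(x)$ and $m=\lfloor\log_9(1/t)\rfloor$. Starting from $h(x+d)-h(x)$, apply (11) $m$ times with the same $d$. Every window center $x'$ used lies in $[x/3^m,x]$. Since $3^m\le t^{-1/2}\le\sqrt x$, we have $x'\ge\sqrt x$ and $|d|/\sigma(x')\le3^mt\le\sqrt t$. Each application is therefore valid, and the errors sum geometrically. We obtain
$$h(x+d)-h(x)\ge-2B(x)\gamma^{-m}-CB(x)\sqrt t-o(1)\ge-CB(x)t^\theta-o(1).$$
As $B(x)\sigma^{-\theta}\to0$, we may replace $t$ by $|d|/\sigma$. Exchanging $x$ and $x+d$ gives the upper bound when $|d|\le\sigma/2$. For larger $|d|$ the claim is immediate from the definition of $B$. This proves (10).

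Since $s\sigma\asymp x^{a/2}$, (10) verifies the second hypothesis of Lemma D.1. Thus $N\sim U$, and (8) becomes
$$\gamma h(2x)=\log\Big(\frac1{\sqrt\pi}\int_{|z|\le\log x}e^{q_x(z)}dz\Big)+o(1),\tag{12}$$
where $q_x(z)=h(x+\sigma z)+h(x-\sigma z)-z^2$.

*Step 2: $h$ is bounded.* Write $B=B(4x)$, and let $z_0$ maximize $q_x$ on $|z|\le\log x$. Since $q_x(z_0)\ge q_x(0)\ge-2B$, we have $z_0^2\le4B$ and
$$q_x(z)\le q_x(z_0)+\min(0,4B-z^2).$$
By (10), $q_x\ge q_x(z_0)-C$ on an interval of length $B^{-1/\theta}$ around $z_0$. The right side of (12) is therefore $q_x(z_0)+O(\log B)$.

Put $f=\varphi+h$. By (7), for large $x$ the maximum defining $Sf(2x)$ is attained in $I_x$. By (6), it equals $2\varphi(x)+q_x(z_0)+o(1)$. Since $2\varphi(x)=\gamma\varphi(2x)$, we conclude that
$$|Sf(x)-\gamma f(x)|\le C\log B(2x).$$
This holds for large $x$, and hence for all $x\ge0$ after increasing $C$.

For $\eta>0$, let $r_\eta(x)=(1+\eta x)^{a/2}$ and $M_\eta=\sup_{x\ge0}|h(x)|/r_\eta(x)<\infty$. Then $B(2x)\le2(1+M_\eta)r_\eta(x)$. So Lemma B.1 applies to $f$ with $r=C\log(2+M_\eta)\,r_\eta$, where $C$ does not depend on $\eta$. Here $R\le Cr$, because $r_\eta(2x)\le2^{a/2}r_\eta(x)$.

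The function supplied by that lemma differs from $\varphi$ by $o(x^a)$ and obeys the same doubling identity, so it equals $\varphi$. Hence
$$M_\eta\le C\log(2+M_\eta).$$
Thus $M_\eta$ is bounded uniformly in $\eta$. Letting $\eta\to0$ shows that $h$ is bounded.

*Step 3: $h$ tends to zero.* Take any sequence $x_j\to\infty$. By (10), Step 2 and a diagonal Arzelà–Ascoli argument, there is a subsequence along which
$$h\big(2^kx_j+u\,\sigma(2^kx_j)\big)\to h_k(u)$$
locally uniformly in $u$, for every $k\in\mathbb Z$. The limits are uniformly bounded and uniformly $\theta$-Hölder.

Apply (12) at $x=X+u\sigma(X)$ with $X=2^kx_j$. Here $\sigma(x)\sim\sigma(X)$ and $2x=2X+\rho u\,\sigma(2X)$. Dominated convergence gives (9). By Lemma D.2, $h(x_j)\to h_0(0)=0$ along the subsequence. So $h\to0$ and $N\sim U\sim U_0$. ∎

**Proof of Theorem 5.2.** We have $N\sim U\sim U_0$, and shifts of size $O(\log x)$ change $U_0(x)$ by a factor $1+o(1)$. Lemma A.1 gives $V_n\sim U_0(\log n)$.

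*Triangles.* Order the levels increasingly, and let $\tau(x)$ be the number of triangles in $\Theta_x$. A triple $i<j<l$ is a triangle of $\Theta_{2x}$ iff $y_j+y_l\le2x$. With $M=N(x)$, this gives
$$\tau(2x)=\sum_{j\le M}(j-1)\big(N(2x-y_j)-j\big).$$
Since $U_0$ is continuous, $j\sim U_0(y_j)$. For $\varepsilon M\le j\le M$ we have $x-y_j=O(1/s)=o(\sigma)$, so $jN(2x-y_j)\sim M^2$ uniformly, by (6). For all $j\le M$, (7) gives $jN(2x-y_j)\le CM^2$. Here the power factors in $U_0$ are comparable when $y_j\ge x/2$, and are absorbed by the exponential gain otherwise. Hence
$$\tau(2x)\sim M^3-\tfrac13M^3=\tfrac23M^3.$$

To pass to $\Gamma_x$, let $x$ run through the integers and put $d=6\log x$. The probability that $\Theta_{x-d}\not\subseteq\Gamma_x$ is at most $N(x)^2\exp(-e^d)$, which is summable.

A triangle whose largest pair sum $y_i+y_j$ exceeds $x+t$ is present in $\Gamma_x$ with probability at most $e^{-t}$. Also $\tau(x+t)\le Ce^{t/2}\tau(x)$ for $t\ge0$ and large $x$. So the expected number of triangles of $\Gamma_x$ outside $\Theta_{x+d}$ is at most
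$$\sum_{m\ge0}e^{-d-m}\tau(x+d+m+1)\le Cx^{-3}\tau(x).$$
By Markov's inequality and Borel–Cantelli, $\Gamma_x$ has $(1+o(1))\tau(x)$ triangles almost surely. Monotonicity extends this to real $x$.

By (5), the edge count $E$ of $\Gamma_{2x}$ satisfies
$$E\sim\frac12\sqrt{\frac{\pi a\varphi(x)}{1-a}}\;M^2,\qquad\log E\sim2\varphi(x).$$
Eliminating $M$ and $\varphi(x)$ gives the formula for $T_n$.

*Degrees.* Fix $z>0$, and note that $\varphi(z/s)=(z/a)^a\varphi(x)^{1-a}$. Call a vertex *early* if its level is at most $x-z/s$. There are $(e^{-z}+o(1))U(x)$ early vertices.

Along the integers, eventually $\Theta_{x-d}\subseteq\Gamma_x$. So every early vertex has degree at least
$$N(z/s-d)-1=\exp\{((z/a)^a+o(1))\varphi(x)^{1-a}\}.$$
By (2), the other vertices have total expected degree at most $N(x)U(z/s)+CU(x)$. If $u>(z/a)^a$, the expected number of them with degree at least $\exp\{u\varphi(x)^{1-a}\}$ is therefore at most $U(x)\exp\{-c_0\varphi(x)^{1-a}\}$. By Markov's inequality and Borel–Cantelli, their number is $o(U(x))$ almost surely.

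Let $z$ tend to $au^{1/a}$ from each side. Along the integers, the fraction of vertices with degree at least $\exp\{u\varphi(x)^{1-a}\}$ then tends to $\exp(-au^{1/a})$. Monotonicity in the graph and in the threshold, with continuity of the limit, extends this to real $x$ and to all $u$ simultaneously. Since $\log U(x)\sim\varphi(x)$, the theorem follows. ∎
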